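# Linear Dimension Reduction in ℓ₁: A Lower Bound by Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar and Sahai showed that there is a set of $O(n)$ points in $\ell_1^n$ on which every linear map into $\ell_1^d$ has distortion at least $\sqrt{n/d}$. They used linear programming duality, which Lee, Mendel and Naor later replaced by Parseval's identity for the Walsh matrix. We give a proof that needs neither. We repeatedly fold the matrix of the map in half, adding or subtracting the halves so that the sum of the squares of the entries does not grow. The last remaining column is the image of a badly contracted point. This gives the bound $\sqrt{n/d}$ for all $n$ and $d$, with at most $3n$ points. It also gives the known extension to linear maps into any $d$-dimensional normed space, without John's theorem.

## 1. Introduction

A dimension reduction method moves a finite point set into a space of few dimensions while keeping its distances roughly intact. We consider methods that do this by a linear map, which may depend on the point set. All spaces are real. A map $T$ between normed spaces has *distortion* $D$ on a set $X$ if

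$$\frac{\|x-y\|}{D}\;\le\;\|Tx-Ty\|\;\le\;\|x-y\|\qquad\text{for all }x,y\in X. \tag{1}$$

For $n$ points in Euclidean space, linear maps achieve distortion $1+\epsilon$ in $O((\log n)/\epsilon^2)$ dimensions [4]. Our subject is the failure of this statement in $\ell_1$.

**Known results on linear embeddings:** Charikar and Sahai [3] proved the lower bound $\sqrt{n/d}$ for linear maps from $\ell_1^n$ to $\ell_1^d$, and showed that it is tight up to a logarithmic factor. Their points are the origin, the unit vectors, and the $O(n)$ sign vectors of a pairwise independent sample space. They relax the embedding problem to a linear program and verify a dual solution by a second moment estimate.

The simplest earlier proof we know, and the closest to ours, is by Lee, Mendel and Naor [6, Section 3]. For $n$ a power of two, they use the rows $w_i$ of the Walsh matrix. Orthogonality of this matrix gives the identity

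$$\sum_i\|Tw_i\|_2^2=n\sum_j\|Te_j\|_2^2 .$$

They bound the terms on each side and then compare the $\ell_1$ and $\ell_2$ norms. They also treat $\ell_p$, and they use John's ellipsoid theorem to pass to arbitrary $d$-dimensional targets. Johnson and Naor [5] carried this method to general Banach spaces.

**Our results:** We reprove the theorem of [3], with the same constant and essentially the same points. The simplification is in the analysis. The proofs in [3, 6] first need a family of sign vectors with uncorrelated coordinates. They then expand a second moment over the whole family and cancel its cross terms. We replace both steps by one induction, about as long as the usual check that the Walsh matrix is orthogonal. The induction uses only that one of the numbers $t$ and $-t$ is at most zero. The closing comparison of $\ell_1$ with $\ell_2$ is the same as in [6]. For arbitrary target norms the saving is larger, since an orthogonal projection takes the place of John's theorem.

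The ingredients have familiar sources. The doubling rule $w\mapsto(w,\pm w)$ is Sylvester's [9]. Choosing a sign to make a cross term nonpositive is the standard greedy step for balancing vectors [1, Section 2.4]. Applied to one column at a time, that step has $2^n$ possible outcomes. We apply it to half of the columns at once, which leaves fewer than $2n$. This can be viewed as an instance of Luby's method of fixing the seed of a pairwise independent space bit by bit [7]. Our proofs do not rely on any of these works.

**Organization:** Section 2 contains the entire proof of the main theorem. Section 3 derives the more general forms of the bound found in [3, 6].

## 2. The Lower Bound via Folding

We first define a set $W_n$ of vectors in $\{-1,1\}^n$. Let $W_1=\{(1)\}$. For $n\ge2$, let $W_n$ consist of the vectors

$$(w,w)\quad\text{and}\quad(w,-w),\qquad w\in W_{\lceil n/2\rceil},$$

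with the last coordinate dropped if $n$ is odd. The recursion has $\lceil\log_2 n\rceil$ steps, so $|W_n|<2n$. Our point set is

$$X_n=\{0,e_1,\dots,e_n\}\cup W_n ,$$

where the $e_j$ are the unit vectors. It has at most $3n$ points.

For matrices of the same shape, write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. Let $\|A\|_F^2=\langle A,A\rangle$ be the sum of the squares of the entries.

**Lemma 1** *For every matrix $M$ with $n$ columns, some $w\in W_n$ satisfies $\|Mw\|_2\le\|M\|_F$.*

**Proof:** For $n=1$ the two sides are equal. For $n\ge 2$, append a zero column if $n$ is odd, and cut the matrix into halves $[\,A\mid B\,]$. Choose $s=\pm1$ with $s\langle A,B\rangle\le0$. The *folded* matrix $A+sB$ satisfies

$$\|A+sB\|_F^2=\|M\|_F^2+2s\langle A,B\rangle\le\|M\|_F^2 .$$

By induction, $\|(A+sB)v\|_2\le\|M\|_F$ for some $v\in W_{\lceil n/2\rceil}$. But $(A+sB)v=Mw$, where $w\in W_n$ is the vector obtained from $(v,sv)$. ∎

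Now let $T:\ell_1^n\to\ell_1^d$ be linear, with distortion $D$ on $X_n$. By (1), each column $Te_j$ has $\ell_1$ norm at most $1$, and hence $\ell_2$ norm at most $1$. So $\|T\|_F\le\sqrt n$. Take the vector $w$ that Lemma 1 gives for $T$. Since $\|w\|_1=n$, inequality (1) and Cauchy–Schwarz yield

$$\frac nD\;\le\;\|Tw\|_1\;\le\;\sqrt d\,\|Tw\|_2\;\le\;\sqrt{dn}.$$

Thus $D\ge\sqrt{n/d}$, and we have proved the main theorem.

**Theorem 1 (Charikar and Sahai)** *For all $n,d\ge1$, every linear embedding of the set $X_n\subset\ell_1^n$ of at most $3n$ points into $\ell_1^d$ has distortion at least $\sqrt{n/d}$.*

## 3. Lower Bounds for Other Targets

Each result in this section comes from folding a suitable matrix. None is needed for Theorem 1.

### 3.1. Arbitrary norms

Let $T$ be a linear map from $\ell_1^n$ to a $d$-dimensional normed space, with distortion $D$ on $X_n$. We find a point of $W_n$ close to the kernel of $T$. We use the fact that an orthogonal projection has squared Frobenius norm equal to its rank, as in the classical computation of the widths of the octahedron (see [8]).

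Let the rows of $U$ be an orthonormal basis of $(\ker T)^\perp$. There are at most $d$ rows, so $\|U\|_F\le\sqrt d$. Lemma 1 gives $w\in W_n$ with $\|Uw\|_2\le\sqrt d$. Let $z$ be the orthogonal projection of $w$ onto $(\ker T)^\perp$. Then $Tz=Tw$ and $\|z\|_2=\|Uw\|_2$. Since $\|Te_j\|\le1$ for each $j$, the triangle inequality gives $\|Tz\|\le\|z\|_1$. Therefore

$$\frac nD\;\le\;\|Tw\|\;=\;\|Tz\|\;\le\;\|z\|_1\;\le\;\sqrt n\,\|z\|_2\;\le\;\sqrt{nd}.$$

This proves the following statement, which [6] obtains from John's theorem for $n$ a power of two.

**Theorem 2** *For all $n,d\ge1$, every linear embedding of $X_n\subset\ell_1^n$ into a $d$-dimensional normed space has distortion at least $\sqrt{n/d}$.*

### 3.2. Stretch-limited embeddings

The linear program in [3] also covers embeddings that have many coordinates, each of limited stretch. Such an embedding consists of linear functionals $\sigma_1,\dots,\sigma_N$, none of which stretches a distance in $X_n$ by more than a factor $d$. It also has weights $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$. The resulting map into $\ell_1^N$ is $Tx=(\lambda_i\sigma_i(x))_{i\le N}$.

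Suppose $T$ has distortion $D$ on $X_n$, and put $M_{ij}=\sqrt{\lambda_i}\,\sigma_i(e_j)$. Since $|\sigma_i(e_j)|\le d$, we have $\|M\|_F^2\le d\sum_j\|Te_j\|_1\le dn$. For the vector $w$ that Lemma 1 gives for $M$, Cauchy–Schwarz yields

$$\frac nD\;\le\;\|Tw\|_1=\sum_i\sqrt{\lambda_i}\,|(Mw)_i|\;\le\;\|Mw\|_2\;\le\;\sqrt{dn}.$$

So $D\ge\sqrt{n/d}$ for this relaxation too, whatever the value of $N$.

### 3.3. The ℓ_p norms

Let $T:\ell_p^n\to\ell_p^d$ be linear, with distortion $D$ on $X_n$. If $1\le p\le2$, the columns of $T$ again have $\ell_2$ norm at most $1$. Lemma 1 and Hölder's inequality give a vector $w\in W_n$ with

$$\frac{n^{1/p}}{D}\le\|Tw\|_p\le d^{1/p-1/2}\|Tw\|_2\le d^{1/p-1/2}\sqrt n .$$

If $2\le p\le\infty$, then $\|Te_j\|_2\ge\|Te_j\|_p\ge1/D$. Choosing $s\langle A,B\rangle\ge0$ at every fold reverses the inequalities in the proof of Lemma 1. This gives a vector $w\in W_n$ with

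$$\frac{\sqrt n}{D}\le\|T\|_F\le\|Tw\|_2\le d^{1/2-1/p}\|Tw\|_p\le d^{1/2-1/p}\,n^{1/p}.$$

Together, the two cases recover the $\ell_p$ bound of [6].

**Theorem 3** *For all $n,d\ge1$ and $1\le p\le\infty$, every linear embedding of $X_n\subset\ell_p^n$ into $\ell_p^d$ has distortion at least $(n/d)^{|1/p-1/2|}$.*

## 4. Conclusions

Folding explains why $O(n)$ points suffice. A contracted point is found by $\lceil\log_2 n\rceil$ binary choices, and $W_n$ lists their possible outcomes. The argument does not narrow the logarithmic gap between the upper and lower bounds in [3]. It also depends on linearity. Nonlinear embeddings call for other point sets, such as those of Brinkman and Charikar [2].
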